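# A priori condition number bounds for the Moore–Penrose inverse and the least squares problem involving Cauchy–Vandermonde matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the structured condition number of the Moore–Penrose inverse of a real $m\times n$ Cauchy–Vandermonde (CV) matrix can be when its nodes are distinct and have relative gap $\gamma$. For Cauchy matrices, Vandermonde matrices, and CV matrices with nodes in $[-1,1]$, we prove that a relative change $\varepsilon$ of the nodes is, to first order, a two-sided multiplicative perturbation of size $O(\varepsilon(n+\gamma^{-1}\ln 2n))$. The bound is independent of the number of rows and of row weights. The mixed condition number of the Moore–Penrose inverse, with the spectral norm on the output, is therefore $O(n+\gamma^{-1}\ln 2n)$, and this order is attained. For unrestricted real nodes, with $l$ Cauchy columns and $k$ Vandermonde columns, the bounds hold with an extra factor $1+\sqrt{kl}$. A family with $k=l$ shows that this factor is needed, up to $(\ln n)^{3/2}$. The condition number bounds extend to rank deficient matrices, under rank-preserving perturbations, when only one of the two node lists has repetitions.

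## 1. Introduction

A condition number (CN) describes the largest first-order effect of a change in the data on the solution of a problem. If a matrix is given by parameters, those parameters are the natural data. Measuring their changes componentwise and the output in a norm gives the structured mixed condition number (MCN) of Gohberg and Koltracht [11].

We consider the Moore–Penrose (M-P) inverse $M^\dagger$ and the minimum norm least squares (MNLS) solution $\mathbf x=M^\dagger\mathbf b$, where $M$ is a Cauchy–Vandermonde (CV) matrix. This is the problem of fitting data by a rational function with prescribed poles. The parameters are the sample points and the poles, together called the nodes.

Structured CNs for rectangular matrices were studied in [6, 14]. Ahmad and Khatun [1] treated CV matrices of any rank, obtaining exact expressions for full column rank and upper bounds under rank-preserving perturbations. In their experiments the structured bounds are smaller than the unstructured ones by several orders of magnitude. However, their expressions involve $M^\dagger$ and $M^\dagger M^{\dagger\top}$, and do not show in advance which nodes give a small value. This suggests the following question.

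> How large can the structured CN of $M^\dagger$ be, given only the size of $M$ and the separation of its nodes?

For square matrices one can work with explicit inverses; see [3, 11]. For example, the order $n+\gamma^{-1}\ln n$ for inverting a square Cauchy matrix with relative gap $\gamma$ can be read off from Cauchy's product formula. The M-P inverse and the singular values have no such product formula.

The established approach to those problems uses a rank-revealing decomposition whose factors depend mildly on the nodes [4, 7, 9]; see also [8, Section 5]. It converts a change of the nodes into a multiplicative perturbation, to which the theory of [5, 10] applies. The resulting bounds contain the CNs of the triangular factors, for which the general guarantee under complete pivoting is exponential in $n$. We construct the multiplicative perturbation without such a decomposition.

The main contributions are as follows. Here $k$ and $l$ are the numbers of Vandermonde and Cauchy columns, and the nodes are real.

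- For distinct nodes, a small relative change $\varepsilon$ of the nodes is a multiplicative perturbation of size $O(\varepsilon(n+\gamma^{-1}\ln 2n))$, provided that $kl=0$ or that the nodes stay in $[-1,1]$. Otherwise the same holds with an extra factor $1+\sqrt{kl}$. Arbitrary row weights are allowed (Theorem 4.3).
- The same orders bound the spectral norm MCN of $M^\dagger$ and the relative sensitivity of every nonzero singular value, and they give a bound for the MNLS solution. Rank deficient matrices with repetitions in only one node list are included (Theorem 4.4).
- The order $n+\gamma^{-1}\ln n$ is attained for every $n\ge2$, every split $n=k+l$ and every prescribed lower bound $\gamma\le1/2$ on the gap (Theorem 5.1).
- General CV matrices can be worse than both Cauchy and Vandermonde matrices. On a family with $k=l$, the spectral norm MCN is at least of order $n/(\gamma\sqrt{\ln n})$ (Theorem 5.2).

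Section 2 fixes notation. Section 3 develops the tools for general matrices, and Section 4 applies them to CV matrices. Section 5 contains the lower bounds, Section 6 gives examples, and Section 7 concludes.

## 2. Notation and preliminaries

All matrices are real. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest modulus of an entry. Absolute values and inequalities between vectors are entrywise. Put $\Theta_\alpha=\operatorname{diag}(\alpha)$, $\mathbf E_M=I-MM^\dagger$ and $\mathbf F_M=I-M^\dagger M$. A dot denotes a directional derivative. The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ involve only absolute constants.

**Definition 2.1.** Let $n=l+k$, $c\in\mathbb R^m$ and $d\in\mathbb R^l$, with $c_i\ne d_j$ for all $i,j$. The entries of $\Psi=(z_1,\dots,z_{m+l})=(c,d)$ are the *nodes*. The CV matrix $M(\Psi)\in\mathbb R^{m\times n}$ has $i$th row
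$$
\Big[\tfrac1{c_i-d_1},\dots,\tfrac1{c_i-d_l},\,1,\,c_i,\dots,c_i^{k-1}\Big].
$$
A *weighted CV matrix* is $A(\Psi)=\Theta_\alpha M(\Psi)\Theta_\beta$, where $\alpha,\beta$ are fixed vectors with nonzero entries and $\beta_j=1$ for $j>l$.

Thus $(Mv)_i=f_v(c_i)$, where
$$
f_v(x)=\sum_{j=1}^l\frac{v_j}{x-d_j}+p_v(x),\qquad p_v(x)=\sum_{s=0}^{k-1}v_{l+1+s}x^s .
$$
For distinct poles, these are the functions $p/\omega$ with $\deg p<n$ and $\omega(x)=\prod_j(x-d_j)$. Hence a CV matrix with distinct nodes has rank $\min(m,n)$.

**Definition 2.2.** For a weighted CV matrix of rank $r$, set
$$
\gamma=\min_{z_a\ne z_b}\frac{|z_a-z_b|}{|z_a|+|z_b|},\qquad
L=k+r+\frac{\ln 2r}{\gamma},\qquad K=(1+\vartheta)L,
$$
with $\gamma=1$ if there is no such pair. Here $\vartheta=0$ if all nodes lie in $[-1,1]$, and $\vartheta=(k\sum_{j\le l}\beta_j^2)^{1/2}$ otherwise.

In particular, $\vartheta=0$ for Cauchy and Vandermonde matrices, and $\vartheta\le\sqrt{kl}$ in the absence of column weights.

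**Definition 2.3.** Call $\Delta\Psi$ *$\varepsilon$-admissible* if $|\Delta\Psi|\le\varepsilon|\Psi|$ and $\operatorname{rank}M(\Psi+\Delta\Psi)=\operatorname{rank}M(\Psi)$. Define
$$
\mathscr M_2^\dagger(M(\Psi))=\limsup_{\varepsilon\to0}\ \sup_{\Delta\Psi\ \varepsilon\text{-admissible}}
\frac{\|M^\dagger(\Psi+\Delta\Psi)-M^\dagger(\Psi)\|}{\varepsilon\|M^\dagger(\Psi)\|}.
$$
Using $\|\cdot\|_{\max}$ instead gives the MCN $\mathscr M^\dagger(M(\Psi))$ of [1]. For $\mathbf x=M^\dagger\mathbf b\neq0$, define $\mathscr M_2^\dagger(M(\Psi),\mathbf b)$ in the same way from $\|\Delta\mathbf x\|/(\varepsilon\|\mathbf x\|)$, also allowing $|\Delta\mathbf b|\le\varepsilon|\mathbf b|$.

We use two known results. The first is the derivative of the M-P inverse.

**Lemma 2.4** ([12]). *On a smooth family of matrices of constant rank, $M^\dagger$ is smooth, with derivative*
$$
-M^\dagger\dot MM^\dagger+M^\dagger M^{\dagger\top}\dot M^\top\mathbf E_M+\mathbf F_M\dot M^\top M^{\dagger\top}M^\dagger .
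$$

The second is the matrix form of Arveson's distance formula.

**Lemma 2.5** ([2, 13]). *Suppose that the blocks $(p,q)$, $p\ge q$, of a square block matrix are prescribed. Suppose also that, for each $p$, the submatrix in block rows $\ge p$ and block columns $\le p$ has norm at most $\kappa$. Then the remaining blocks can be chosen so that the whole matrix has norm at most $\kappa$.*

## 3. Multiplicative perturbations of general matrices

### 3.1. A criterion for the multiplicative form

The next lemma determines, up to a constant, the smallest $X,Y$ for which a given matrix $Z$ equals $XA+AY$.

**Lemma 3.1.** *For $A,Z\in\mathbb R^{m\times n}$, let*
$$
\mu=\sup_{\tau>0}\ \tau\big\|(AA^\top+\tau^2I)^{-1/2}Z(A^\top A+\tau^2I)^{-1/2}\big\| .
$$
*If $\mu<\infty$, then $Z=XA+AY$ with $\|X\|,\|Y\|\le16\mu$. Conversely, every representation $Z=XA+AY$ satisfies $\mu\le\|X\|+\|Y\|$.*

*Proof.* The converse follows by substitution. For the first claim, the singular value decomposition lets us assume that $A=\left[\begin{smallmatrix}\Sigma&0\\0&0\end{smallmatrix}\right]$ with $\Sigma=\operatorname{diag}(\sigma_i)$ positive definite. Partition $Z$ accordingly. Letting $\tau\to0$ gives
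$$
Z_{22}=0,\qquad \|Z_{21}\Sigma^{-1}\|\le\mu,\qquad\|\Sigma^{-1}Z_{12}\|\le\mu .
$$
Take $X_{21}=Z_{21}\Sigma^{-1}$ and $Y_{12}=\Sigma^{-1}Z_{12}$. It remains to represent $Z_{11}$ with factors of norm at most $15\mu$.

Put the index $i$ in block $p$ if $2^{-p-1}<\sigma_i\le2^{-p}$. For $\tau=2^{-p-1/2}$, we have $(\sigma_i^2+\tau^2)^{1/2}\le\sqrt3\,\tau$ in blocks $\ge p$, and $(\sigma_j^2+\tau^2)^{1/2}\le\sqrt3\,\sigma_j$ in blocks $\le p$. So the submatrix of $Z_{11}\Sigma^{-1}$ in block rows $\ge p$ and block columns $\le p$ has norm at most $3\mu$.

By Lemma 2.5, some $X_0$ with $\|X_0\|\le3\mu$ agrees with $Z_{11}\Sigma^{-1}$ on and below the block diagonal. By transposition, some $Y_0$ with $\|Y_0\|\le3\mu$ agrees with $\Sigma^{-1}Z_{11}$ on and above it. Let $X_+$ be the strictly upper block part of $X_0$. Let $Y_-$ be the lower block part of $Y_0$, including the diagonal. Then
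$$
Z_{11}=(X_0-\Sigma Y_-\Sigma^{-1})\Sigma+\Sigma(Y_0-\Sigma^{-1}X_+\Sigma).
$$
In both $\Sigma Y_-\Sigma^{-1}$ and $\Sigma^{-1}X_+\Sigma$, the block diagonal at distance $s$ from the main one has norm at most $2^{1-s}\cdot3\mu$. Summing over $s\ge0$ gives at most $12\mu$, as required. ∎

First-order representations can be integrated.

**Lemma 3.2.** *Let $A(t)$, $0\le t\le1$, be a $C^1$ path of full rank matrices, and let $\kappa>0$. Suppose that at each $t$ we have $\dot A=XA+AY$ for some $X,Y$ of norm at most $\kappa$. Then $A(1)=GA(0)H$, where $G,H$ are nonsingular and $\|G-I\|,\|H-I\|\le e^{2\kappa}-1$.*

*Proof.* After transposing if necessary, assume $m\ge n$. If $(X_0,Y_0)$ is a suitable pair at $t_0$, then
$$
X(t)=X_0+(\dot A-X_0A-AY_0)A^\dagger,\qquad Y(t)=Y_0
$$
is a continuous solution of $\dot A=XA+AY$, with norms at most $2\kappa$ near $t_0$. A partition of unity gives such a solution on all of $[0,1]$.

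Solve $\dot G=XG$ and $\dot H=HY$ with $G(0)=I$ and $H(0)=I$. Then $G(t)A(0)H(t)$ and $A(t)$ solve the same linear initial value problem, so they coincide. Gronwall's inequality gives the bounds. ∎

### 3.2. An identity for projectors

For square matrices $P,E,T$, define the trilinear expression
$$
\Phi_P(E,T)=\operatorname{tr}(TP)E+\operatorname{tr}(EP)T-EPT-TPE .
$$
Its form, direct terms minus exchange terms, is borrowed from the Fock operator of Hartree–Fock theory. Direct expansion shows that, for all vectors $u,w,g$,
$$
\Phi_P(uw^\top,ug^\top)=\Phi_P(uw^\top,gw^\top)=0. \tag{3.1}
$$
The point of the next lemma is that its right-hand side does not depend on $P$.

**Lemma 3.3.** *Let $V$ have full column rank, let $WV=0$, and let $P$ be any projector onto the range of $V$. If*
$$
TV=VS+gw^\top V+uy^\top,
$$
*then*
$$
W\,\Phi_P(uw^\top,T)\,V=Wuw^\top V\big((\operatorname{tr}S)I-S\big).
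$$

*Proof.* Write $P=VG$ with $GV=I$. By (3.1), we may replace $T$ by $T_0=T-gw^\top-uy^\top G$, which satisfies $T_0V=VS$. Then $WT_0V=0$, $WT_0P=0$, $PT_0V=VS$ and $\operatorname{tr}(T_0P)=\operatorname{tr}S$. Substitute these into the definition of $\Phi_P$. ∎

## 4. Cauchy–Vandermonde (CV) matrices

We first express the derivatives of a CV matrix through an arbitrary projector onto its graph. We then choose one projector for each $\tau$ in Lemma 3.1. The nodes are assumed distinct in Subsections 4.1 and 4.2.

### 4.1. Derivative expressions

Put
$$
V=\begin{bmatrix}M\\I_n\end{bmatrix},\qquad W=[\,I_m,\ -M\,],\qquad \Pi=0_m\oplus I_n .
$$
The first $m+l$ coordinates of $\mathbb R^{m+n}$ correspond to the nodes and are indexed by $a,b$. The last $k$ coordinates correspond to the monomials and are indexed by $s,t=0,\dots,k-1$.

For each node, let $E_a=e_ae_a^\top$ and $T_a=D_a\oplus B_a$. Here $D_a$ is diagonal of order $m+l$, with entry $z_a/(z_a-z_b)$ at $b\ne a$ and zero at $a$. The $k\times k$ triangular Toeplitz matrix $B_a$ is given by
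$$
(B_a)_{st}=\begin{cases}-z_a^{\,t-s}&\text{if }|z_a|\le1\text{ and }t>s,\\ \phantom{-}z_a^{\,t-s}&\text{if }|z_a|>1\text{ and }t\le s,\\ \phantom{-}0&\text{otherwise.}\end{cases}
$$

Nodes outside $[-1,1]$ need two corrections. If $|z_a|>1$, let $\xi_a\in\mathbb R^{m+n}$ have entries $z_a^{-s}$ in the monomial coordinates. Let $\eta_a$ have entries $1/(z_a-d_j)$ in the coordinates $m+j\ne a$, $1\le j\le l$. All other entries of these vectors are zero. Set
$$
\chi_a=1,\qquad R_a=\xi_a\eta_a^\top,\qquad R_a'=\Pi_{aa}\,z_a^{-1}\xi_ae_a^\top .
$$
If $|z_a|\le1$, set $\chi_a=0$ and $R_a=R_a'=0$.

**Lemma 4.1.** *Let $P$ be any projector onto the range of $V$, and let $Q=P-\Pi$. Then $z_a\,\partial M/\partial z_a=W\mathcal F_aV$, where*
$$
\mathcal F_a=\Phi_Q(E_a,T_a)+k\chi_aE_a+\Phi_Q(E_a,R_a)+\Phi_Q(R_a',T_a)+(kI-T_a)R_a'. \tag{4.1}
$$

*Proof.* Write $z=z_a$. We may assume $z\neq0$, since otherwise both sides vanish. Let $T^-$ be defined as $T_a$, but using the rule for $|z_a|\le1$ regardless of the size of $z$. Define $S\in\mathbb R^{n\times n}$ by
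$$
f_{Sv}(x)=z\,\frac{f_v(x)-\phi_v(x)}{z-x},\qquad
\phi_v(x)=\begin{cases}f_v(z)&\text{if }a\le m,\\ v_j/(x-z)&\text{if }a=m+j.\end{cases}
$$
This operation multiplies the residue at each pole $d_i\ne z$ by $z/(z-d_i)$. It replaces the polynomial part by $z(p_v(x)-p_v(z))/(z-x)$. Hence $T^-V$ and $VS$ agree in their last $n$ rows, except possibly in row $a$.

For $c_i\ne z$, we have
$$
(T^-Vv)_i=f_{Sv}(c_i)+\frac{z}{z-c_i}\,\phi_v(c_i),
$$
and $\phi_v(c_i)$ is a fixed multiple of $(Vv)_a$. Since row $a$ of $T^-$ is zero, it follows that
$$
T^-V=VS+ge_a^\top V+e_ay^\top,\qquad y^\top=-e_a^\top VS, \tag{4.2}
$$
where $g$ is supported on $\{1,\dots,m\}\setminus\{a\}$. There are two cases.

- If $a\le m$, then $y^\top v=zf_v'(z)$. Thus $We_ay^\top=z\,\partial M/\partial z_a$.
- If $a=m+j$, then $y^\top v=z\big(p_v(z)+\sum_{i\ne j}v_i/(z-d_i)\big)$ and $g_i=-z/(c_i-z)^2$. Thus $Wge_a^\top V=-z\,\partial M/\partial z_a$, and $S_{jj}=0$.

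In both cases $\operatorname{tr}S=\operatorname{tr}(T^-\Pi)$.

Now put $\tilde T=T_a+R_a$ and $\tilde E=E_a+R_a'=ue_a^\top$. If $|z|\le1$, then $\tilde T=T^-$ and $u=e_a$. If $|z|>1$, let $\zeta$ have entries $z^t$ in the monomial coordinates and zeros elsewhere. Then
$$
\tilde T=T^-+\xi_a(\zeta+\eta_a)^\top .
$$
The row $(\zeta+\eta_a)^\top V$ equals $e_a^\top V$ if $a\le m$, and equals $y^\top/z$ if $a>m$. In every case, (4.2) therefore becomes
$$
\tilde TV=VS+\tilde ge_a^\top V+uy^\top,
$$
with $\tilde g=g$ when $a>m$.

Lemma 3.3 gives $W[\Phi_P(\tilde E,\tilde T)-(\operatorname{tr}S)\tilde E]V=Wuy^\top$. The right-hand side is $z\,\partial M/\partial z_a$ if $a\le m$, and $W\tilde TV+z\,\partial M/\partial z_a$ if $a>m$. Hence
$$
z\frac{\partial M}{\partial z_a}=W\big[\Phi_P(\tilde E,\tilde T)-(\operatorname{tr}S)\tilde E-\Pi_{aa}\tilde T\big]V. \tag{4.3}
$$

Row $a$ and column $a$ of $\tilde T$ vanish. Also $\zeta^\top\xi_a=k$ and $\eta_a^\top\xi_a=0$ when $|z|>1$. Consequently,
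$$
\Phi_\Pi(\tilde E,\tilde T)=(\operatorname{tr}S+k\chi_a)\tilde E+\Pi_{aa}\tilde T-T_aR_a'.
$$
Insert $\Phi_P=\Phi_Q+\Phi_\Pi$ into (4.3). Since $\Phi_Q(R_a',R_a)=0$ by (3.1), we obtain (4.1). ∎

### 4.2. The multiplicative form of a node perturbation

Let $A$ be a weighted CV matrix, of rank $r=\min(m,n)$. For node indices $a\neq b$, put
$$
h_{ab}=\frac{\max(|z_a|,|z_b|)}{|z_a-z_b|},\qquad h_{aa}=0 .
$$
The following estimates hold uniformly in the weights. Sums over $a$ or $b$ without limits run over the nodes.

**Lemma 4.2.** *Let $\tau>0$, and let $P_\tau$ be the orthogonal projector onto the range of $V_\tau=\left[\begin{smallmatrix}A\\ \tau I\end{smallmatrix}\right]$. Put $Q=P_\tau-\Pi$ and $q_i=|Q_{ii}|$. Then:*

1. *$\|Q\|\le1$, $\|Qe_i\|^2=q_i\le1$, and $\|Q\|_F^2=\sum_{i=1}^{m+n}q_i\le2r$.*
2. *$h_{ab}\lesssim L$, $\sum_bh_{ab}q_b\lesssim L$, and $\big\|\,[h_{ab}|Q_{ab}|]_{a,b}\big\|\lesssim L$.*
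3. *$\|B_a\|\le k$ and $\sum_aq_a\|B_a\|\lesssim L$.*
4. *$\|T_a\|\lesssim L$ and $|\operatorname{tr}(T_aQ)|\lesssim L$.*

*Proof.* (1) The matrix $Q$ is a difference of orthogonal projectors, so $\|Q\|\le1$. Moreover,
$$
(Q^2)_{ii}=(P_\tau)_{ii}-2\Pi_{ii}(P_\tau)_{ii}+\Pi_{ii}=q_i.
$$
Since $\operatorname{tr}Q=0$, we have
$$
\sum_{i=1}^{m+n}q_i=2\sum_{i\le m}(P_\tau)_{ii}=2\sum_{i=1}^r\frac{\sigma_i(A)^2}{\sigma_i(A)^2+\tau^2}\le2r .
$$
In particular, for any sequence of distinct indices $i_1,i_2,\dots$,
$$
\sum_{j\ge1}\frac{q_{i_j}}{j}\le\sum_{j=1}^{2r}\frac1j\lesssim\ln2r. \tag{4.4}
$$

(2) Clearly $h_{ab}\le1/\gamma$. Suppose that $z_a$ and $z_b$ are $j$ places apart when the nodes are sorted. If they have the same sign, the ratio of the larger modulus to the smaller is at least $((1+\gamma)/(1-\gamma))^j\ge1+2j\gamma$. Otherwise $h_{ab}\le1$. In either case,
$$
h_{ab}\le1+\frac1{2j\gamma}.
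$$
Together with (4.4), this bounds $\sum_bh_{ab}q_b$.

In the matrix $[h_{ab}|Q_{ab}|]$, the term $1$ contributes norm at most $\|Q\|_F\le\sqrt{2r}$. The other term gives a symmetric nonnegative matrix. By Cauchy–Schwarz, its row sums, and hence its norm, are at most $(2\gamma)^{-1}(2\sum_{j\geq1}j^{-2})^{1/2}\le1/\gamma$.

(3) A zero node has $B_a=0$. For the other nodes, put $\rho_a=\min(|z_a|,|z_a|^{-1})$. Summing over the diagonals of $B_a$ gives $\|B_a\|\le\min(k,(1-\rho_a)^{-1})$.

In each of the intervals $(-\infty,-1)$, $[-1,0)$, $(0,1]$ and $(1,\infty)$, order the nodes by decreasing $\rho_a$. The first node contributes at most $k$ to the sum. The node $j$ places later has $\rho_a^{-1}\ge1+2j\gamma$, so $\|B_a\|\le1+1/(2j\gamma)$. Now apply (4.4).

(4) The norm bound follows from (2) and (3). The contribution of $D_a$ to the trace is bounded by (2).

Let $Q_0$ be the trailing $k\times k$ block of $Q$. We have $B_a+B_a^\top=I\pm J$, where $J=[\theta^{|s-t|}]$ for some $\theta\in[-1,1]$. The matrix $J$ is positive semidefinite with trace $k$. Since $Q_0$ is symmetric and $\|Q_0\|\le1$,
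$$
|\operatorname{tr}(B_aQ_0)|=\tfrac12|\operatorname{tr}((I\pm J)Q_0)|\le k. \qquad\blacksquare
$$

We can now prove the main result.

**Theorem 4.3.** *Let $A(\Psi)$ be a weighted CV matrix with distinct nodes, and let $K$ be as in Definition 2.2.*

1. *For every direction with $|\dot\Psi|\le|\Psi|$, there are $X,Y$ such that*
$$
\dot A=XA+AY,\qquad\|X\|,\|Y\|\le CK .
$$
2. *If $|\Delta\Psi|\le\varepsilon|\Psi|$ and $\varepsilon\le\gamma/4$, then*
$$
A(\Psi+\Delta\Psi)=(I+X)A(\Psi)(I+Y),\qquad\|X\|,\|Y\|\le e^{CK\varepsilon}-1,
$$
*with nonsingular factors. In this part, $K$ is formed with the larger of the values of $\vartheta$ at $\Psi$ and $\Psi+\Delta\Psi$.*

*Proof.* (1) Write $\dot z_a=\nu_az_a$ with $|\nu_a|\le1$. Fix $\tau>0$, and put $\Omega=\Theta_\alpha\oplus\tau\Theta_\beta^{-1}$ and $W_\tau=[\tau I,\,-A]$. Then
$$
V_\tau=\Omega V\Theta_\beta,\qquad W_\tau=\tau\Theta_\alpha W\Omega^{-1}.
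$$
Apply Lemma 4.1 with $P=\Omega^{-1}P_\tau\Omega$. This gives
$$
\tau\dot A=W_\tau\mathcal FV_\tau,\qquad \mathcal F=\sum_a\nu_a\,\Omega\mathcal F_a\Omega^{-1}.
$$
Since $W_\tau W_\tau^\top=AA^\top+\tau^2I$ and $V_\tau^\top V_\tau=A^\top A+\tau^2I$, the quantity under the supremum in Lemma 3.1, with $Z=\dot A$, is at most $\|\mathcal F\|$. It therefore suffices to prove $\|\mathcal F\|\lesssim K$.

The matrix $\Omega$ commutes with $E_a$, $T_a$ and $\Pi$. Thus $\Omega\mathcal F_a\Omega^{-1}$ is given by (4.1) with $Q=P_\tau-\Pi$ and with $R_a,R_a'$ replaced by $\hat R_a,\hat R_a'$. These are obtained by multiplying column $m+j$ by $\beta_j$. We estimate three groups of terms using Lemma 4.2.

*The terms without corrections.* Clearly $\|\sum_a\nu_ak\chi_aE_a\|\le k$. The sum $\sum_a\nu_a\Phi_Q(E_a,T_a)$ equals
$$
\sum_a\nu_a\operatorname{tr}(T_aQ)E_a+\sum_a\nu_aQ_{aa}T_a-\sum_a\nu_aE_aQT_a-\sum_a\nu_aT_aQE_a. \tag{4.5}
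$$
The first sum is diagonal, with entries $O(L)$. The second has norm at most
$$
\max_b\sum_aq_ah_{ab}+\sum_aq_a\|B_a\|\lesssim L.
$$
In the third sum, the entries in the node columns are bounded in modulus by $h_{ab}|Q_{ab}|$. Its monomial columns have squared Frobenius norm at most $\sum_aq_a\|B_a\|^2\lesssim L^2$. So the third sum has norm $O(L)$. The fourth is treated in the same way, with rows and columns exchanged.

If $\vartheta=0$, all remaining terms vanish. Assume therefore that $\vartheta>0$.

*The terms containing $\hat R_a$.* When $\hat R_a\neq0$, we have $|z_a|>1$ and $\|\xi_a\|\le\sqrt k$. So for $j\le l$, column $m+j$ of $\hat R_a$ has norm at most $\sqrt k\,|\beta_j|h_{a,m+j}$, and all other columns vanish. Hence
$$
\|\hat R_a\|\lesssim\vartheta L,\qquad
\Big\|\sum_a\nu_aQ_{aa}\hat R_a\Big\|_F\lesssim\vartheta L,\qquad
\sum_aq_a\|\hat R_a\|^2\lesssim\vartheta^2L^2 .
$$
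Expand $\sum_a\nu_a\Phi_Q(E_a,\hat R_a)$ as in (4.5). The first estimate bounds the first sum, because $\hat R_a$ has rank at most one. The second estimate bounds the second sum. The third bounds the squared Frobenius norms of the other two. This group has norm $O(\vartheta L)$.

*The terms containing $\hat R_a'$.* Only column $a$ of $\hat R_a'$ can be nonzero. Its norm $w_a$ satisfies $\sum_aw_a^2\le\vartheta^2$. Each of
$$
\operatorname{tr}(T_aQ)\hat R_a',\qquad T_aQ\hat R_a',\qquad (kI-T_a)\hat R_a'
$$
is supported in column $a$ and has norm $O(Lw_a)$. Their sums over $a$, with coefficients $\nu_a$, thus have Frobenius norm $O(\vartheta L)$. Next,
$$
\sum_a\nu_a\hat R_a'QT_a=\Big(\sum_a\hat R_a'\Big)\Big(\sum_a\nu_aE_aQT_a\Big)
$$
has norm $O(\vartheta L)$ by the estimate for (4.5). Finally, $|\operatorname{tr}(\hat R_a'Q)|\le w_a\sqrt{q_a}$, so Cauchy–Schwarz gives
$$
\Big\|\sum_a\nu_a\operatorname{tr}(\hat R_a'Q)T_a\Big\|
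\le\vartheta\max_b\Big(\sum_aq_ah_{ab}^2\Big)^{1/2}+\vartheta\Big(\sum_aq_a\|B_a\|^2\Big)^{1/2}\lesssim\vartheta L .
$$
Thus $\|\mathcal F\|\lesssim(1+\vartheta)L$, which proves (1).

(2) Along $\Psi(t)=\Psi+t\Delta\Psi$, $0\le t\le1$, the nodes remain distinct, with relative gap at least $(\gamma-\varepsilon)/(1+\varepsilon)\ge\gamma/2$. Also $|\Delta\Psi|\le2\varepsilon|\Psi(t)|$. If the nodes at both endpoints lie in $[-1,1]$, they do so along the whole path. Apply (1) at each $t$, and then Lemma 3.2. ∎

### 4.3. CNs for the M-P inverse and the MNLS solution

Theorem 4.3 gives the a priori bounds asked for in the introduction.

**Theorem 4.4.** *Let $M=M(\Psi)$ be a CV matrix of rank $r$. Assume one of the following:*

- *(a) all nodes are distinct;*
- *(b) $r<\min(m,n)$, and repetitions occur in only one of the lists $c,d$.*

*Then*
$$
\mathscr M_2^\dagger(M(\Psi))\le CK,\qquad
\mathscr M^\dagger(M(\Psi))\le C\sqrt{m+n}\,K,
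$$
*and, for $\mathbf x=M^\dagger\mathbf b\ne0$,*
$$
\mathscr M_2^\dagger(M(\Psi),\mathbf b)\le CK\,\frac{\|M^\dagger\|\|\mathbf b\|}{\|\mathbf x\|}.
$$
*Under $\varepsilon$-admissible perturbations, each nonzero singular value has relative change at most $CK\varepsilon+O(\varepsilon^2)$.*

*Proof.* In case (a), all sufficiently small perturbations preserve the rank, and Theorem 4.3 applies directly.

In case (b), let $m_0$ and $l_0$ be the numbers of distinct values in $c$ and $d$, so that $r=\min(m_0,l_0+k)$. If the $d_j$ are distinct, then $r=m_0<n$. If the $c_i$ are distinct, then $r=l_0+k<m$. Either way, a small perturbation preserves the rank exactly when it keeps equal nodes equal.

For such perturbations, $M=J_1AJ_2^\top$, where $J_1,J_2$ are fixed matrices with orthonormal columns. Here $A$ is the weighted CV matrix on the distinct nodes, with the square roots of the multiplicities as weights. Its Cauchy column weights satisfy $\sum_j\beta_j^2=l$, so $A$ and $M$ have the same $K$. A pair $X,Y$ for $A$ gives the pair $J_1XJ_1^\top,J_2YJ_2^\top$ for $M$.

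In both cases, the nearby admissible matrices lie in a smooth family of constant rank. For every direction in that family with $|\dot\Psi|\le|\Psi|$, we have $\dot M=XM+MY$ with $\|X\|,\|Y\|\lesssim K$. By Lemma 2.4, the derivative of $M^\dagger$ is
$$
M^\dagger\big(X^\top\mathbf E_M-XMM^\dagger\big)+\big(\mathbf F_MY^\top-M^\dagger MY\big)M^\dagger .
$$
Both bracketed matrices have norm $O(K)$, which proves the first bound. The second follows because the rows and columns of $M^\dagger$ have norm at most $\sqrt{m+n}\,\|M^\dagger\|_{\max}$. Differentiating $\mathbf x=M^\dagger\mathbf b$ gives the third.

Finally, the perturbed matrix has the form $(I+\varepsilon X)M(I+\varepsilon Y)+O(\varepsilon^2)$. The min–max characterization of singular values gives the last claim. ∎

**Remark 1.** Every rank deficient Vandermonde matrix satisfies (b). In case (a), the proof also applies to weighted CV matrices. It therefore covers least squares problems with diagonal weights, and $K$ does not depend on the row weights.

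## 5. Lower bounds

Both constructions in this section use square matrices with distinct nodes. In that case, column $i$ of $M^{-1}$ is the coefficient vector of
$$
\frac{\omega(c_i)}{\omega(x)}\prod_{j\ne i}\frac{x-c_j}{c_i-c_j}. \tag{5.1}
$$
For a vector $y$ with distinct entries, put $\lambda_i(y)=\prod_{j\ne i}(y_i-y_j)^{-1}$.

The first result shows that the order obtained for $\vartheta=0$ cannot be improved.

**Theorem 5.1.** *Let $n\ge2$, $0\le l\le n$ and $0<\gamma_0\le1/2$. There is an $n\times n$ CV matrix with $l$ Cauchy columns, distinct nodes in $[-1,1]$ and $\gamma\ge\gamma_0$, such that*
$$
\mathscr M_2^\dagger(M(\Psi))\gtrsim n+\gamma_0^{-1}\ln n .
$$

*Proof.* Take $d_j=-3^{-j}$ and $c=\delta y$, where $y$ is positive with relative gap at least $\gamma_0$, and $\delta>0$ is small. By (5.1), $\delta^{n-1}M^{-1}$ is smooth in $(\delta,y)$ up to $\delta=0$. There it equals $v\lambda(y)^\top$, where $v\ne0$ is the coefficient vector of $\omega(0)x^{n-1}/\omega(x)$. Hence
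$$
\liminf_{\delta\to0}\mathscr M_2^\dagger\ge\frac{\|\dot\lambda\|}{\|\lambda\|}\qquad\text{whenever }|\dot y|\le y. \tag{5.2}
$$
The choice $y_j=3^j$ and $\dot y=y$ gives the lower bound $n-1$.

Now put $\Gamma=1/(4\gamma_0)$ and $p=\min(n,\lfloor\Gamma\rfloor)$. If $p<2$, then $\gamma_0^{-1}<8$ and we are done. Otherwise, let $y$ consist of a cluster $y_i=\Gamma+i$, $0\le i<p$, followed by $t,t^2,\dots,t^{n-p}$ with $t$ large. Its relative gap is at least $\gamma_0$. Take $\dot y_i=\Gamma$ on the upper half $p/2\le i<p$ of the cluster, and zero elsewhere.

Let $t\to\infty$. The entry of $\lambda$ at $t^j$ is $O(t^{-j(p-1)})$ times an entry in the cluster. On the cluster,
$$
\frac{\lambda_i^2}{\|\lambda\|^2}\to\pi_i=\binom{p-1}{i}^2\Big/\binom{2p-2}{p-1},
\qquad
-\frac{\dot\lambda_i}{\lambda_i}\to\Gamma\sum_{j\text{ in the other half}}\frac1{|i-j|}.
$$
The hypergeometric distribution $\pi$ has mean $(p-1)/2$ and variance $(p-1)^2/(4(2p-3))\le p/4$. By Chebyshev's inequality, it gives mass at least $3/4$ to the indices within $\sqrt p$ of the mean. For those indices, the last sum is at least
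$$
\ln\Big(1+\frac{\lfloor p/2\rfloor}{\sqrt p+1}\Big)\gtrsim\ln p .
$$
So (5.2) gives a lower bound of order $\gamma_0^{-1}\ln p$.

If $p<n$, then $\gamma_0^{-1}\le8p$, and hence $\gamma_0^{-1}\ln(n/p)\le8n$. The better of the two constructions therefore proves the claim. ∎

Theorems 4.4 and 5.1 answer the question of the introduction for three classes: Cauchy matrices, Vandermonde matrices, and CV matrices with nodes in $[-1,1]$. In each class, taking the supremum over all numbers of rows and all distinct nodes with $\gamma\ge\gamma_0$,
$$
\sup\mathscr M_2^\dagger\asymp n+\frac{\ln n}{\gamma_0}\qquad(n\ge2,\ 0<\gamma_0\le\tfrac12).
$$

The next theorem shows that this fails for general CV matrices, even when the nodes barely leave $[-1,1]$.

**Theorem 5.2.** *For every sufficiently large $k$, there is a square CV matrix with $l=k$ and $n=2k$, whose nodes are distinct and lie in $(0,1+Cn^{-1}\ln n)$, such that $\gamma\asymp n^{-4}$ and*
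$$
\mathscr M_2^\dagger(M(\Psi))\gtrsim\frac{n}{\gamma\sqrt{\ln n}}\gtrsim\frac{K}{(\ln n)^{3/2}} .
$$

*Proof.* Put $h=k^{-4}$ and $d_0=h^{-1/(k-1)}$. For $j=1,\dots,k$, let $d_j=d_0+jh$ and $\rho_j=(-1)^jh/8$. Define
$$
\varphi(x)=1+\sum_{j=1}^k\frac{\rho_j}{x-d_j}.
$$
For $|x-d_j|\le h/2$, the terms on either side of the $j$th form an alternating sum with decreasing moduli, of modulus at most $1/4$. Hence $(x-d_j)\varphi(x)=\rho_j+(x-d_j)\theta(x)$ with $1/2\le\theta(x)\le3/2$. This expression changes sign on the interval, so $\varphi$ has a zero $c_j$ with
$$
h/12\le|c_j-d_j|\le h/4.
$$
Consequently $\varphi(x)=\prod_{j\le k}(x-c_j)/(x-d_j)$. Take $c_{k+i}=\delta3^i$, $i=1,\dots,k$, as the remaining sample points. For small $\delta>0$, the nodes lie in the stated interval and $\gamma\asymp h$.

By (5.1), $\delta^{k-1}M^{-1}$ is smooth in $(\delta,c_1,\dots,c_k)$ up to $\delta=0$. There it equals $v/\varphi(0)$ times a fixed nonzero row vector, where $v$ is the coefficient vector of $x^{k-1}\varphi(x)$.

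Choose $\dot c_1=\dots=\dot c_k=1$ and keep the other nodes fixed. This direction is allowed because $c_j>1$ for $j\le k$. The logarithmic derivative of $\varphi(0)$ is $\sum_{j\le k}1/c_j\le k$, so
$$
\liminf_{\delta\to0}\mathscr M_2^\dagger\ge\frac{\|\dot v\|}{\|v\|}-k. \tag{5.3}
$$

The entries of $v$ are the residues $\rho_jd_j^{k-1}$, the leading coefficient $1$, and the sums $\sum_j\rho_jd_j^{\,t}$ for $0\le t\le k-2$. For $0\le t\le k$, we have $d_j^{\,t}=d_0^{\,t}(1+O(k^{-2}))$. The sums alternate with monotone moduli, and $hd_0^{k-1}=1$. Thus every entry is $O(1)$, and $\|v\|\lesssim\sqrt k$.

As the $c_j$ move, the residues of $\varphi$ satisfy $\dot\rho_j=-\rho_j\sum_{i\le k}(d_j-c_i)^{-1}=O(k)$. Since $\sum_j\rho_j=\sum_j(d_j-c_j)$, we also have $\sum_j\dot\rho_j=-k$. Therefore
$$
\sum_j\dot\rho_jd_j^{\,t}=d_0^{\,t}\,(-k+O(1)).
$$
For $k-1-k/\ln k\le t\le k-2$, we have $d_0^{\,t}\gtrsim1/h$. Hence $\|\dot v\|\gtrsim kh^{-1}\sqrt{k/\ln k}$, and (5.3) gives the first inequality. The second holds because $K\asymp n\gamma^{-1}\ln n$ for these matrices. ∎

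## 6. Examples

The first example shows why both factors are used in Theorem 4.3.

**Example 6.1.** Let $M$ be the $n\times n$ Vandermonde matrix with $c_i=i/n$, and move only the first node, with $\dot c_1=c_1$. If $\dot M=XM$, then $X=\dot MM^{-1}$. If $\dot M=MY$, then $Y=M^{-1}\dot M$. Formula (5.1) gives
$$
|X_{1j}|=\frac1{j-1}\binom{n-1}{j-1}\quad(j\ge2),\qquad |Y_{n2}|=\frac{n^{n-2}}{(n-1)!}.
$$
So each one-sided representation is exponentially large. Since $\gamma=1/(2n-1)$, Theorem 4.3 gives a two-sided representation with factors of norm $O(n\ln n)$.

The second example shows that Theorem 4.4 needs a restriction on repeated nodes.

**Example 6.2.** Let $M$ be the $4\times3$ Vandermonde matrix with $c=(0,1,t,t)$, where $t\to\infty$. It has full column rank, so it satisfies neither (a) nor (b). Here $\gamma\to1$ and $K=O(1)$.

The columns of $M^\dagger$ are the coefficient vectors of
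$$
\frac{(x-1)(x-t)}{t},\qquad\frac{x(x-t)}{1-t},\qquad\frac{x(x-1)}{2t(t-1)},\qquad\frac{x(x-1)}{2t(t-1)} .
$$
These polynomials tend to $1-x,\ x,\ 0,\ 0$, and their derivatives at $x=t$ tend to $1,-1,0,0$.

Move only the last node, with $\dot c_4=t$. By Lemma 2.4, the derivative of $M^\dagger$ maps $e_3-e_4$ to
$$
-t\,M^\dagger M^{\dagger\top}(0,1,2t)^\top=-t\big((1,-2,0)^\top+o(1)\big).
$$
Since $\|M^\dagger\|=O(1)$, we obtain $\mathscr M_2^\dagger\gtrsim t$.

By continuity, this remains true when $c_4$ is moved slightly away from $c_3$. Yet a loss of rank requires a relative change of the nodes close to $1$. Thus, for rectangular matrices with distinct nodes, $\gamma$ cannot be replaced in Theorem 4.4 by the relative distance of the nodes to rank deficiency.

## 7. Conclusion

A small relative perturbation of the distinct real nodes of a CV matrix is a two-sided multiplicative perturbation, of a size controlled by the number of columns and the relative gap. For Cauchy matrices, Vandermonde matrices, and CV matrices with nodes in $[-1,1]$, this gives the exact worst-case order $n+\gamma^{-1}\ln n$ of the spectral norm MCN of the M-P inverse. Outside $[-1,1]$, combining the two kinds of columns can cost a further factor of $n$, up to logarithms.

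Two questions are not settled here. The bounds for general CV matrices differ by $(\ln n)^{3/2}$ on the family of Theorem 5.2. We also do not know whether the factor $\sqrt{m+n}$ in the max norm bound can be removed.
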